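# Tight Size Exponents for Network Models: Multiobjective Knapsack with Random Capacities and Absolute Value Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network model stores the Pareto frontier of a discrete optimization problem as the nondominated path weights of a layered graph. This paper determines how many arcs such a model needs, as a power of the coefficient size, for two problem classes. The number $K\ge2$ of objectives is fixed. For knapsack problems with a fixed number $m$ of constraints, worst-case items with integer profits at most $P$, and uniformly random capacities, the exponent of $P$ is $\min\{K-1,\,Km/(m+1)\}$. This equals $K/2$ for one constraint. The same exponent governs $(1+\varepsilon)$-approximate frontiers as a power of $1/\varepsilon$. For worst-case capacities and $m\ge2$, the exponent is $K-1$. For absolute value objectives with integer coefficients bounded by $M$, the worst-case exponent of $M$ is $K(K-1)/(2K-1)$. The upper bounds hold up to logarithmic factors and factors polynomial in the number of variables. The lower bounds lose an arbitrarily small constant in the exponent, use logarithmically many variables, and apply to networks with arbitrary real arc weights.

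## 1 Introduction

The Pareto frontier of a *multiobjective discrete optimization problem* (MODO) can be far larger than the input. Bergman, Bodur, Cardonha and Cire (2018) proposed to represent it by a *network model*, a layered graph whose arcs carry vectors and whose nondominated path weights form the frontier. They obtain a network from a recursive formulation and shrink it by *validity-preserving operations* (VPOs), such as shifting weights, merging nodes and removing arcs.

In this paper, we ask how far the shrinking can go. A valid network may omit feasible solutions, contain paths that correspond to no solution, and carry weights unrelated to the input. A limit on all conceivable VPOs must therefore cover graphs that bear no resemblance to the original recursion. We study two of the problem classes of Bergman et al.: the knapsack problem (MKP), here with $m$ constraints, and the cardinality-constrained absolute value problem (MCCAVP).

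*Contributions.* We determine the exponents in the last column of Table 1. Here $K\ge2$ and $m$ are fixed, $P$ bounds the integer profits, $M$ bounds the integer coefficients, and

$$\gamma:=\min\Big\{K-1,\ \frac{Km}{m+1}\Big\},\qquad \alpha:=\frac{K(K-1)}{2K-1}.$$

**Table 1.** Number of arcs for worst-case items or coefficients. Logarithmic factors and factors polynomial in the number of variables are omitted. The lower bounds hold with any fixed positive loss in the exponent.

| Problem | Listing the points | Smallest network |
|---|---|---|
| MKP, random capacities | $P^{K-1}$ | $P^{\gamma}$ |
| MKP, random capacities, factor $1+\varepsilon$ | $(1/\varepsilon)^{K-1}$ | $(1/\varepsilon)^{\gamma}$ |
| MKP, worst capacities, $m\ge2$ | $P^{K-1}$ | $P^{K-1}$ |
| MCCAVP | $M^{K-1}$ | $M^{\alpha}$ |

Our first contribution is a construction that attains these sizes. A coarsely rounded recursion captures every solution with enough slack, and the few remaining points are listed separately. For one knapsack constraint and a random capacity, the exponent is $K/2$ however large the weights are. For the MCCAVP, the recursion of Bergman et al. has a state space with exponent $K$. With seven objectives, we reduce this to $42/13$.

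Our second and main contribution is a matching lower bound. We prove that, for a suitable random subset-sum instance, the solutions of one system of equations have an image that contains no large sumset $A+B$. We then make this image a flat face of a Pareto frontier, where it forces almost one arc per point. On the resulting knapsack instances, the unreduced recursion is already nearly optimal, so no sequence of VPOs can lower its exponent.

One case is left open. For a single constraint, $K\ge3$ and the worst capacity, we only show that the exponent lies between $K/2$ and $K-1$. All our results are asymptotic and concern size, not running time.

The paper proceeds as follows. §2 reviews related work, and §3 defines the problems. §4 presents network models and the rounding construction. §5 develops the lower bound method, and §6 applies both tools to the two problem classes. §7 concludes. The two longer proofs are in the appendix.

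## 2 Literature Review

Network models grew out of the decision diagram approach of Bergman and Cire (2016). Bergman et al. (2018) show that finding a removable arc is NP-hard, but they do not bound the size of the smallest valid network. Patel and Khalil (2023) study the effect of the variable order experimentally. For approximate frontiers, the standard representation is the list of Papadimitriou and Yannakakis (2000), whose length has exponent $K-1$ in $1/\varepsilon$. We are not aware of earlier work that determines the exponents in Table 1.

Lower bounds for knapsack constraints are known for ordered decision diagrams (Hosaka et al., 1997), decomposable circuits (de Colnet, 2020), and extended formulations (Pelleriti and Pokutta, 2026). These bounds are stated in terms of the number of items. They concern objects that represent the whole feasible set, whereas a network model need only preserve one frontier.

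The closest work to ours is on monotone circuits. Passing to a face goes back to Jerrum and Snir (1982). Gashkov and Sergeev (2012) proved that sets without large sumsets need large circuits; see also Jukna (2016, 2017). Proposition 2 below is a network version of their argument that tolerates dominated paths and small errors. Our new ingredient is Theorem 1, which produces such sets, of nearly full density, from logarithmically many items. Its proof also uses two familiar calculations, one from erasure list decoding (Guruswami, 2003) and one on the equidistribution of subset sums (Impagliazzo and Naor, 1996).

Our upper bounds use coefficient rounding, as in Ibarra and Kim (1975). The idea that random data make limited precision sufficient comes from smoothed analysis (Beier and Vöcking, 2006).

## 3 Multiobjective Discrete Optimization Problems

We write $[n]:=\{1,\dots,n\}$ and $\mathbb B:=\{0,1\}$. Logarithms are binary. Vector inequalities hold componentwise, and a scalar added to a vector is added to every component. For elements $g_1,\dots,g_n$ of an abelian group and $x\in\mathbb Z^n$, we put $g\cdot x:=\sum_i x_ig_i$. Constants in $O(\cdot)$ may depend on $K$, $m$ and the fixed loss in an exponent.

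Let $\mathcal Y\subset\mathbb R^K$ be the set of objective vectors, or *images*, of the feasible solutions of a maximization problem. The *Pareto frontier* $\mathcal Y_N$ consists of the componentwise maximal points of $\mathcal Y$. A *face* is the set of points of $\mathcal Y$ that maximize $\lambda^\top y$, for some $\lambda$ with positive entries. Every face is contained in $\mathcal Y_N$. Minimization problems are treated by changing signs.

The MKP is

$$\max\{p\cdot x:\ w\cdot x\le W,\ x\in\mathbb B^n\},$$

where item $i$ has profit $p_i\in\{0,\dots,P\}^K$ and weight $w_i\in\mathbb R^m_{\ge0}$. We assume that all entries of $\bar w:=\sum_iw_i$ are positive. A *random capacity* is a vector $W$ drawn uniformly from $\prod_j[0,\bar w_j]$.

The MCCAVP is

$$\min\{\,|a\cdot x-b|:\ \mathbf 1^\top x\le C,\ x\in\mathbb B^n\},$$

where $a_i\in\{-M,\dots,M\}^K$, $b\in\mathbb Z^K$, $C\in\mathbb Z_{\ge0}$, and the absolute value is taken componentwise.

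## 4 Network Models

A network model is a layered acyclic multi-digraph with a root, a terminal, and a weight in $\mathbb R^K$ on every arc. A *path* runs from the root to the terminal, and its weight is the sum of its arc weights. The network is *valid* if its maximal path weights are exactly $\mathcal Y_N$. We denote by $\nu$ the least number of arcs in a valid network.

For the MKP, a network is *$\varepsilon$-valid* if it satisfies two conditions:

- every point of $\mathcal Y_N$ is at most $1+\varepsilon$ times some path weight;
- every path weight is at most $1+\varepsilon$ times some point of $\mathcal Y$.

We denote by $\nu_\varepsilon$ the least number of arcs in such a network.

Our constructions have $n$ layers of arcs, as in Bergman et al. Our lower bounds allow any number of layers. A single point can be *listed* as a path with $n$ arcs. Several networks can be joined by identifying their roots and their terminals. A network is valid whenever all its path weights lie in $\mathcal Y$ and include $\mathcal Y_N$.

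**Example 1.** Let $m=1$ and let $P$ be a power of two. For each $k\in[K]$ and $0\le e<\log P$, take an item of weight $2^e$ that has profit $2^e$ in objective $k$ only. For $W=P-1$, the frontier consists of all nonnegative integer vectors with sum $P-1$. It has $\Theta(P^{K-1})$ points, yet the recursion whose state is the current load has $O(P\log P)$ arcs. A large frontier alone thus says little about $\nu$. □

The following construction trades size against slack.

**Proposition 1 (Rounding).** *Let $c_1,\dots,c_n,z\in\mathbb R^J$, $\tau\in\mathbb R^J_{>0}$ and $v_0,\dots,v_n\in\mathbb R^K$. There is a set $X'$ with*

$$\{x\in\mathbb B^n:c\cdot x\le z-\tau\}\subseteq X'\subseteq\{x\in\mathbb B^n:c\cdot x\le z\}$$

*such that $\{v_0+v\cdot x:x\in X'\}$, if nonempty, is the set of path weights of a network whose number of arcs is at most*

$$2n\prod_{j=1}^J\Big(\frac{n\sum_i|c_{ij}|}{\tau_j}+n+1\Big).$$

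*Proof.* Round each $c_{ij}$ up to a multiple $\tilde c_{ij}$ of $\tau_j/n$, and let $X':=\{x\in\mathbb B^n:\tilde c\cdot x\le z\}$. The inclusions follow from $c\cdot x\le\tilde c\cdot x\le c\cdot x+\tau$.

Use the partial sum of $\tilde c\cdot x$ as the state. Its $j$th component is a multiple of $\tau_j/n$ in an interval of length at most $\sum_i|c_{ij}|+\tau_j$, so the product bounds the number of states per layer. A state has two outgoing arcs, with weights $0$ and $v_i$. In the last layer, keep an arc only if the final sum is at most $z$. Add $v_0$ to the arcs of the first layer, and delete the nodes that lie on no path. ∎

## 5 Lower Bounds from Thin Faces

This section provides a property of faces that forces a network to be large, and a family of sets with that property.

**Definition 1.** A subset $S$ of an abelian group is *$L$-thin* if there are no sets $A,B$ with $|A|=|B|=L$ and $A+B\subseteq S$.

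Subsets, translates and negatives of $L$-thin sets are $L$-thin.

**Example 2.** For $K=2$, the frontier in Example 1 is the Minkowski sum of the $\log P$ pairs $\{(2^e,0),(0,2^e)\}$. It is far from thin, and a chain of $\log P$ pairs of parallel arcs generates it. □

**Proposition 2 (Thin face).** *Let $\mathcal Y\subset\mathbb Z^K$ be finite, and let $F$ be a face. Let $\pi$ be a homomorphism from $\mathbb Z^K$ to an abelian group such that $\pi(F)$ is $L$-thin, with $L\ge2$. Suppose that a network satisfies:*

1. *every path weight is at most $z+\frac1{10}$ for some $z\in\mathcal Y$;*
2. *for every $y\in F$, some path weight is at least $y-\frac1{10}$.*

*Then the network has at least $|\pi(F)|/L^2$ arcs.*

The proof is in §A.1. Every valid network satisfies both conditions. So does every $\varepsilon$-valid network for an MKP with $\varepsilon nP\le\frac1{10}$.

The next theorem supplies the thin sets. It uses slightly fewer than $2\log T$ items. About half of the resulting bits are spent on an equation $h\cdot x=t$, and the other half produce an output $u\cdot x$.

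**Theorem 1 (Thin fibers).** *Fix positive integers $d,d'$ and $\delta\in(0,\frac12]$. There is an integer $L\ge2$ such that the following holds for all sufficiently large $T$. Let $q,q'$ be primes with*

$$T^{1/d}\le q\le2T^{1/d},\qquad T^{1/d'}\le q'\le2T^{1/d'},$$

*and let $n:=\lfloor(2-\delta)\log T\rfloor$. Then there are $h_1,\dots,h_n\in\mathbb Z_q^d$ and $u_1,\dots,u_n\in\mathbb Z_{q'}^{d'}$ for which the sets*

$$Y_t:=\{u\cdot x:\ x\in\mathbb B^n,\ h\cdot x=t\},\qquad t\in\mathbb Z_q^d,$$

*satisfy:*

1. *every $Y_t$ is $L$-thin;*
2. *$|Y_t|\ge2^{-d-3}T^{1-\delta}$ for all but a fraction $T^{-\delta/2}$ of the vectors $t$.*

The proof is in §A.2. Suitable primes exist by Bertrand's postulate. We call $t$ *good* if it satisfies the inequality in part 2.

## 6 Smallest Network Models

For each problem class, we first construct a small network and then show that its exponent is optimal.

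### 6.1 Multiobjective 0-1 Knapsack Problem

**Theorem 2.** *Fix $K\ge2$ and $m\ge1$, and let $W$ be a random capacity.*

**(a)** *For any $n$ items with integer profits at most $P$, and any $0<\varepsilon\le1$,*

$$\mathbb E\,\nu=O(n^{K+m+1}P^\gamma),\qquad \mathbb E\,\nu_\varepsilon=O\big(n^{m+1}(\varepsilon^{-1}\log(2nP))^\gamma\big).$$

**(b)** *Fix $\theta\in(0,1)$. For all sufficiently large $P$, there are $O(\log P)$ items with positive integer profits at most $P$ and integer weights such that, with probability $1-o(1)$,*

$$\nu\ge P^{\gamma-\theta}\qquad\text{and}\qquad \nu_\varepsilon\ge P^{\gamma-\theta}\ \text{ for all }\varepsilon\le\frac1{P\log^2P}.$$

*For these items, the recursion whose state is the load has at most $P^\gamma$ arcs.*

Taking $\varepsilon=1/(P\log^2P)$ in (b) shows that the exponent of $1/\varepsilon$ in (a) is also optimal.

**Network model construction (proof of (a)).** Call $y\in\mathbb R^K$ *attainable at $W$* if some $x\in\mathbb B^n$ has $p\cdot x\ge y$ and $w\cdot x\le W$. Fix a finite set $Z$ of *targets*, and put $\tau:=|Z|^{-1/(m+1)}$. A target is *critical* if it is attainable at $W$ but not at $W-\tau\bar w$.

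Each target is critical with probability at most $m\tau$. To see this, pass from $W$ to $W-\tau\bar w$ by lowering one component at a time. Attainability is monotone in the capacity. Hence, with the other components fixed, the values of $W_j$ for which it is lost at step $j$ lie in an interval of length $\tau\bar w_j$.

Apply Proposition 1 to the constraints $w\cdot x\le W$, with tolerance $\tau\bar w$ and path weights $p\cdot x$. For each critical target, also list the image of one feasible solution that attains it. All path weights of the joined network lie in $\mathcal Y$, and every target attainable at $W$ is at most some path weight. The expected number of arcs is at most

$$2n(3n/\tau)^m+nm\tau|Z|=O\big(n^{m+1}|Z|^{m/(m+1)}\big).\tag{1}$$

For $Z=\{0,\dots,nP\}^K$, the network is valid. Alternatively, we can list the frontier. It has at most $(nP+1)^{K-1}$ points, since no two of them agree in the first $K-1$ components. The better of the two networks gives the bound on $\mathbb E\,\nu$.

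Now let $\Gamma$ consist of $0$ and the numbers $(1+\varepsilon)^e\le nP$ with $e=0,1,\dots$. Then $|\Gamma|=O(\varepsilon^{-1}\log(2nP))$, and for $Z=\Gamma^K$ the network is $\varepsilon$-valid. Alternatively, for each vector in $\Gamma^{K-1}$, consider the feasible images whose first $K-1$ components are at least that vector. If there are any, list one with largest last component. This gives an $\varepsilon$-valid network with at most $n|\Gamma|^{K-1}$ arcs. Together with (1), it proves the bound on $\mathbb E\,\nu_\varepsilon$. ∎

**Lower bound (proof of (b)).** Apply Theorem 1 with

$$d=m,\qquad d'=K-1,\qquad \delta=\frac{\theta}{4\gamma},\qquad T=P^{\gamma-\theta/2}.$$

Let $\pi:\mathbb Z^K\to\mathbb Z_{q'}^{K-1}$ reduce the first $K-1$ components modulo $q'$. We construct items for which $\pi$ maps a face onto $Y_t$.

*Weights.* Take $n$ *main items*. The weight $w_i$ of item $i$ is the integer vector in $[q,2q)^m$ that is congruent to $h_i$ modulo $q$.

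Put $E:=\lceil2\log n\rceil$. For each $j\in[m]$ and $0\le e<E$, add a *filler item* with weight $2^eq$ in constraint $j$ and weight zero in the others. There are $n+mE=O(\log P)$ items in total.

*Profits.* Let $B\ge1$ be the least power of two with $B^Kq'\ge q$. If $B=1$, then $Bq'=O(T^{1/(K-1)})$. Otherwise,

$$(Bq')^K<2^Kq\,(q')^{K-1}=O(T^{1+1/m}).$$

In both cases $Bq'=O(T^{1/\gamma})$. Define

$$\lambda:=(1,B,\dots,B^{K-1}),\qquad c:=\lceil KB^{K-1}q'/q\rceil,$$

so that $KB^{K-1}q'\le cq\le(K+1)B^Kq'$. We choose the profit of every item $i$ to satisfy

$$\lambda^\top p_i=c\,\mathbf 1^\top w_i,\qquad \pi(p_i)=u_i,\tag{2}$$

where $u_i:=0$ for filler items.

To do so, start with $N_1:=c\,\mathbf 1^\top w_i$. For $k=1,\dots,K-1$, choose $p_{ik}\in[Bq']$ with

$$p_{ik}\equiv N_k\pmod B,\qquad p_{ik}\equiv u_{ik}\pmod{q'},$$

and set $N_{k+1}:=(N_k-p_{ik})/B$. The choice is possible because $q'$ is odd for large $P$. Finally, put $p_{iK}:=N_K$. Then (2) holds.

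Since $\mathbf 1^\top w_i\ge q$, we have

$$\sum_{k<K}B^{k-1}p_{ik}\le(K-1)B^{K-1}q'<cq\le N_1,$$

so $p_{iK}\ge1$. Since $\mathbf 1^\top w_i=O(n^2q)$, we also have $p_{iK}\le N_1/B^{K-1}=O(n^2Bq')$. All profits are thus positive integers of size $O(T^{1/\gamma}\log^2T)$, which is at most $P$ for large $P$.

*Capacities.* We have $2^Eq\le\bar w_j\le(2^E+2n)q$ and $2^E\ge n^2$. A random capacity therefore lies in $[2nq,2^Eq)^m$ with probability $1-o(1)$. Conditioned on this event, $t:=\lfloor W\rfloor\bmod q$ is uniform on $\mathbb Z_q^m$, so it is good with probability $1-o(1)$. Assume that both events occur. As the weights are integers, we may replace $W$ by $\lfloor W\rfloor$.

*The face.* By (2), every feasible image $y$ satisfies $\lambda^\top y\le c\,\mathbf 1^\top W$, with equality exactly when the load equals $W$.

Suppose that the load equals $W$, and let $x\in\mathbb B^n$ describe the selected main items. Then $h\cdot x=t$ and $\pi(y)=u\cdot x$.

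Conversely, suppose that $h\cdot x=t$. Each component of the remaining capacity $W-\sum_{i\le n}x_iw_i$ is a multiple of $q$ in $[0,2^Eq)$. The fillers can therefore complete the load to exactly $W$, without changing the image under $\pi$.

Since $Y_t\neq\emptyset$, the face $F$ defined by $\lambda$ satisfies $\pi(F)=Y_t$. By Proposition 2, every valid network has at least

$$2^{-m-3}\,T^{1-\delta}/L^2\ \ge\ P^{\gamma-\theta}$$

arcs when $P$ is large. The same holds for $\varepsilon$-valid networks with $\varepsilon\le1/(P\log^2P)$, because then $\varepsilon(n+mE)P=O(1/\log P)$.

Finally, the recursion on loads has at most $2(n+mE)\prod_j(\bar w_j+1)=O(n^{2m+1}T)$ arcs, which is at most $P^\gamma$ for large $P$. ∎

For $m=1$, all weights in this construction are positive, so the instances belong to the knapsack class of Bergman et al. The next result shows that the randomness of the capacity cannot be dropped from Theorem 2(a) when $2\le m<K-1$.

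**Corollary 1 (Worst capacities).** *Fix $K\ge2$, $m\ge2$ and $\theta\in(0,1)$. For all sufficiently large $P$, some MKP with $O(\log P)$ items and positive integer profits at most $P$ has $\nu\ge P^{K-1-\theta}$.*

*Proof.* Carry out the preceding construction with $K-1$ constraints, for which $\gamma=K-1$. Fix an integer capacity $W\in[2nq,2^Eq)^{K-1}$ whose residue is good, and an integer $R>\max_j\bar w_j$. Replace the constraints by two constraints with the positive weights

$$w_i':=\sum_{j=1}^{K-1}R^{j-1}w_{ij},\qquad w_i'':=R^{K-1}\,\mathbf 1^\top w_i-w_i'.$$

Their capacities are obtained from $W$ by the same formulas.

Adding the two constraints and using (2) gives $\lambda^\top y\le c\,\mathbf 1^\top W$ for every feasible image, with equality exactly when both are tight. By uniqueness of base-$R$ expansions, both are tight exactly when the original load equals $W$. The face $F$ is thus unchanged, and Proposition 2 applies as before. For $m>2$, repeat one of the constraints. ∎

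### 6.2 Multiobjective Cardinality-Constrained Absolute Value Problem

For this class, no randomness is needed in the statement.

**Theorem 3.** *Fix $K\ge2$.*

**(a)** *Every MCCAVP with $n$ variables and coefficient bound $M\ge1$ has*

$$\nu=O\big(n^{2K+3}M^\alpha\log^K(2nM)\big).$$

**(b)** *Fix $\theta\in(0,\alpha)$. For all sufficiently large $M$, some MCCAVP with $O(\log M)$ variables and coefficient bound $M$ has $\nu\ge M^{\alpha-\theta}$.*

**Network model construction (proof of (a)).** If $|b_k|>nM$, moving $b_k$ to the nearer of $\pm nM$ changes objective $k$ by a constant. This constant can be added to the arcs of the first layer. We may therefore assume that the residual $z:=a\cdot x-b$ always lies in $[-2nM,2nM]^K$.

For signs $\sigma_k\in\{-1,1\}$ and powers of two $1\le s_k\le2nM+1$, consider the box

$$\{z\in\mathbb Z^K:\ s_k-1\le\sigma_kz_k\le2s_k-2\ \text{ for all }k\in[K]\}.$$

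These $O(\log^K(2nM))$ boxes cover all residuals. A box contains $V:=\prod_ks_k$ points. Put $V_0:=M^{K^2/(2K-1)}$.

Suppose first that $V\le V_0$. A line parallel to the longest side of the box contains at most one residual that yields a nondominated point. The box therefore contributes at most

$$\frac V{\max_ks_k}\le V_0^{(K-1)/K}=M^\alpha$$

points to the frontier, and we list them.

Suppose next that $V>V_0$. Apply Proposition 1 to the constraints $-\sigma_kz_k\le\frac12$, with tolerances $s_k/2$, and $\mathbf 1^\top x\le C+\frac12$, with tolerance $\frac12$. Use the affine path weight $(\sigma_kz_k)_{k\in[K]}$.

By integrality, every $x\in X'$ is feasible and has $\sigma_kz_k\ge0$ for all $k$. Its path weight is therefore its true objective vector. Moreover, $X'$ contains every feasible solution whose residual lies in the box, because $1-s_k\le\frac12-s_k/2$. Using $s_k\le3nM$, the number of arcs is at most

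$$2n(2n^2+n+1)\prod_k\frac{8n^2M}{s_k}=O\Big(\frac{n^{2K+3}M^K}{V_0}\Big)=O(n^{2K+3}M^\alpha).$$

Joining the networks of all boxes gives a valid network of the stated size. ∎

**Lower bound (proof of (b)).** Apply Theorem 1 with

$$d=K,\qquad d'=K-1,\qquad \delta=\frac\theta{4\alpha},\qquad T=M^{\alpha-\theta/2},$$

and fix a good $t$. Represent $h_i$ by $\hat h_i\in\{0,\dots,q-1\}^K$. Represent $u_i$ by a vector in $\{0,\dots,q'-1\}^{K-1}$, and append one component to obtain $\hat u_i\in\mathbb Z^K$ with $\mathbf 1^\top\hat u_i=0$.

At most $n^K$ values of $\hat h\cdot x$ are congruent to $t$ modulo $q$. Hence, for one such value $\hat t$,

$$\big|\{u\cdot x:\ x\in\mathbb B^n,\ \hat h\cdot x=\hat t\}\big|\ge|Y_t|/n^K.\tag{3}$$

Put $D:=Knq'$ and $\Lambda:=(K+3)D$, and define

$$a_i:=\Lambda\hat h_i+\hat u_i,\qquad b:=\Lambda\hat t-D,\qquad C:=n.$$

Since $1/K+1/(K-1)=1/\alpha$, the entries of $a_i$ are $O(nqq')=O(T^{1/\alpha}\log T)$. They are at most $M$ in absolute value for large $M$.

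The residual is

$$z=\Lambda(\hat h\cdot x-\hat t)+(\hat u\cdot x+D),$$

and the second term lies in $[0,2D]^K$. If $\hat h\cdot x=\hat t$, then $z\ge0$ and $\sum_k|z_k|=KD$. Otherwise, some $|z_k|$ is at least $\Lambda-2D>KD$. The face that minimizes the sum of the objectives is therefore

$$F=\{\hat u\cdot x+D:\ x\in\mathbb B^n,\ \hat h\cdot x=\hat t\}.$$

With $\pi$ as in §6.1, the set $\pi(F)$ is a translate of the subset of $Y_t$ in (3), so it is $L$-thin. Proposition 2, applied after changing signs, gives

$$\nu\ge\frac{2^{-K-3}\,T^{1-\delta}}{n^KL^2}\ge M^{\alpha-\theta}$$

for large $M$. ∎

## 7 Conclusion

We have determined the exponents of the smallest network models for the MKP with random capacities, for the MKP with at least two constraints and worst capacities, and for the MCCAVP. With random capacities, networks improve on the exponent of a plain list exactly when $K\ge m+2$. The lower bounds hold for every valid network, so they limit any VPO that may be designed in the future.

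Two questions remain. The first is the exponent for one knapsack constraint with the worst capacity, which lies in $[K/2,K-1]$ and is thus settled here only for $K=2$. The second is quantitative. Our constant $L$ is a Ramsey number, so the lower bounds give no information at the sizes used in computational studies.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

Put $\eta:=\frac1{10}$, and let $\lambda$ define the face $F$. For each $y\in F$, fix a path $\rho_y$ of weight at least $y-\eta$. Let $F_v$ be the set of points of $F$ whose paths visit node $v$. For $y,y'\in F_v$, let $s_v(y,y')$ be the weight of the path that follows $\rho_y$ up to $v$ and $\rho_{y'}$ afterwards.

*Crossing paths stay close to the face.* We have

$$s_v(y,y')+s_v(y',y)\ge y+y'-2\eta.$$

Choose $z,z'\in\mathcal Y$ with $s_v(y,y')\le z+\eta$ and $s_v(y',y)\le z'+\eta$. Then $z+z'\ge y+y'-4\eta$, and integrality gives $z+z'\ge y+y'$. Since $y$ and $y'$ maximize $\lambda^\top(\cdot)$ and $\lambda$ is positive, it follows that $z+z'=y+y'$ and $z,z'\in F$. Consequently,

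$$z-3\eta\le s_v(y,y')\le z+\eta.$$

Thus $z$ is the integer vector nearest to $s_v(y,y')$. We denote it by $\langle y,y'\rangle_v$. Taking $y'=y$ and $z'=z$ shows that $\langle y,y\rangle_v=y$.

For $y_0,y,y'\in F_v$, we have the identity

$$s_v(y,y')+s_v(y_0,y_0)=s_v(y,y_0)+s_v(y_0,y').$$

Rounding its four terms changes the difference of the two sides by at most $8\eta<1$ in each component. Hence

$$\langle y,y'\rangle_v=\langle y,y_0\rangle_v+\langle y_0,y'\rangle_v-y_0.\tag{4}$$

*Every node has a small side.* For $y_0\in F_v$, define

$$A_v:=\{\pi\langle y,y_0\rangle_v:y\in F_v\},\qquad B_v:=\{\pi\langle y_0,y\rangle_v:y\in F_v\}.$$

By (4), changing $y_0$ only translates these sets, so their sizes do not depend on $y_0$. Also by (4), $A_v+B_v-\pi(y_0)\subseteq\pi(F)$. Thinness implies that $|A_v|<L$ or $|B_v|<L$.

*Counting arcs.* We have $|A_v|=1$ at the root and $|B_v|=1$ at the terminal. On $\rho_y$, let $v'$ be the first node after the root with $|B_{v'}|<L$, and let $v$ be its predecessor. Then $|A_v|<L$. Assign $y$ to the arc of $\rho_y$ from $v$ to $v'$.

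Fix an arc and a point $y_0$ assigned to it. If $y$ is assigned to the same arc, then $\langle y_0,y\rangle_v=\langle y_0,y\rangle_{v'}$, because both come from the same path. Equation (4) with $y'=y$ now gives

$$\pi(y)\in A_v+B_{v'}-\pi(y_0).$$

Each arc therefore accounts for fewer than $L^2$ elements of $\pi(F)$. ∎

### A.2 Proof of Theorem 1

Write $G:=\mathbb Z_q^d$ and $G':=\mathbb Z_{q'}^{d'}$, so that $|G|,|G'|\ge T$ and $2^n\le T^{2-\delta}$. Choose all $h_i$ and $u_i$ independently and uniformly. Put

$$r:=\lceil3/\delta\rceil,\qquad e:=\lceil6/\delta\rceil,\qquad k:=2^e.$$

We use the following observation. Let $f_1,\dots,f_\ell\in\{-2,\dots,2\}^n$ be linearly independent over $\mathbb Q$, with $\ell\le\max\{r^2,e\}$. Some $\ell\times\ell$ minor is nonzero and at most $\ell!\,2^\ell$ in absolute value. For large $T$, it is invertible modulo $q$ and $q'$. Hence $h\cdot f_1,\dots,h\cdot f_\ell$ are independent and uniform in $G$, and the same holds for $u$ in $G'$.

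**Step 1: two unlikely events.** Call an array $(x_{ab})$ of vectors in $\mathbb B^n$ *consistent* if $h\cdot x_{ab}$ is the same for all entries and

$$u\cdot(x_{ab}-x_{ab'}-x_{a'b}+x_{a'b'})=0\qquad\text{for all }a,a',b,b'.$$

Subarrays of a consistent array are consistent.

Let $\mathcal E_1$ be the event that some consistent $r\times r$ array has affinely independent entries. Fix an array with affinely independent entries. The $r^2-1$ differences $x_{ab}-x_{11}$ with $(a,b)\neq(1,1)$ are linearly independent. So are the $(r-1)^2$ mixed differences $x_{ab}-x_{a1}-x_{1b}+x_{11}$ with $a,b\ge2$. Consistency requires $h$ to vanish on the first family and $u$ on the second. Therefore

$$\Pr(\mathcal E_1)\le2^{nr^2}\,T^{-(r^2-1)-(r-1)^2}\le T^{2r-\delta r^2}\le T^{-r}.$$

Let $\mathcal E_2$ be the event that, for some $I\subseteq[n]$ with $|I|\le n/2$, there are $e+1$ affinely independent vectors in $\mathbb B^n$ that are supported on $I$ and have the same value $h\cdot x$. Then

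$$\Pr(\mathcal E_2)\le2^n\,2^{(e+1)n/2}\,T^{-e}\le T^{3-\delta(e+1)/2}\le T^{-\delta/2}.$$

**Step 2: thinness.** We use the product Ramsey theorem (Graham, Rothschild and Spencer, 1990). It states that, given $r$, $N$ and a number of colors, there is an $L$ with the following property. For every coloring of the ordered pairs of $r$-subsets of $[L]$, there are $N$-subsets $R,S\subseteq[L]$ such that all pairs consisting of an $r$-subset of $R$ and an $r$-subset of $S$ have the same color. We take $N:=k+r-1$ and $2^{2^{r^2}}$ colors, so that $L$ depends only on $\delta$.

Assume that neither $\mathcal E_1$ nor $\mathcal E_2$ occurs, and suppose that $Y_t\supseteq A+B$ with $|A|=|B|=L$. Order the sets $A$ and $B$. For $a\in A$ and $b\in B$, choose $x_{ab}\in\mathbb B^n$ with $h\cdot x_{ab}=t$ and $u\cdot x_{ab}=a+b$. This array is consistent, and the entries within each row or column are distinct.

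In an $r\times r$ subarray, each coordinate $i\in[n]$ defines an $r\times r$ binary matrix. Color the subarray by the set of matrices that occur. The color determines which linear relations hold among its entries. By the Ramsey theorem, there is an $N\times N$ subarray whose $r\times r$ subarrays all have the same color. Number its rows and columns by $[N]$.

Since $\mathcal E_1$ does not occur, the entries of these $r\times r$ subarrays satisfy a nontrivial relation. Thus there is a single nonzero rational matrix $(c_{ij})$ such that

$$\sum_{i,j\in[r]}c_{ij}\,x_{a_ib_j}=0\tag{5}$$

for all $a_1<\dots<a_r$ and $b_1<\dots<b_r$ in $[N]$.

Choose $i_0,j_0$ with $c_{i_0j_0}\ne0$. Fix $a_i=i$ for $i<i_0$ and $a_i=i+k-1$ for $i>i_0$. This leaves $k$ possible values for $a_{i_0}$. Treat the columns in the same way.

Every term of (5), except the one indexed by $(i_0,j_0)$, depends on at most one of $a_{i_0}$ and $b_{j_0}$. Taking the mixed difference of (5) in these two indices cancels all such terms. After renumbering, we obtain a $k\times k$ subarray in which

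$$x_{ab}=x_{a1}+x_{1b}-x_{11}\qquad\text{for all }a,b\in[k].$$

Let $I_1$ be the set of coordinates in which the vectors $x_{a1}$ are not all equal. Define $I_2$ likewise for the vectors $x_{1b}$. These sets are disjoint, since a common coordinate would give some $x_{ab}$ the entry $2$ or $-1$. By symmetry, assume that $|I_1|\le n/2$.

The vectors $x_{a1}$ are distinct, agree outside $I_1$, and have the same value under $h$. Setting their coordinates outside $I_1$ to zero gives $2^e$ distinct vectors that are supported on $I_1$ and still share one value under $h$.

An affine space of dimension $\ell$ contains at most $2^\ell$ binary vectors, because it projects injectively onto some $\ell$ coordinates. So $e+1$ of our vectors are affinely independent, and $\mathcal E_2$ occurs. This contradiction shows that every $Y_t$ is $L$-thin.

**Step 3: size.** Let $N_t:=|\{x\in\mathbb B^n:h\cdot x=t\}|$ and $\mu:=2^n/|G|$. Then

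$$2^{-d-1}T^{1-\delta}\le\mu\le T^{1-\delta}.$$

Two distinct vectors have the same value under $h$ with probability $1/|G|$. It follows that $\mathbb E\sum_t(N_t-\mu)^2\le2^n$. The expected fraction of vectors $t$ with $N_t<\mu/2$ is therefore at most $4/\mu$.

The difference $N_t-|Y_t|$ is at most the number of unordered pairs of distinct vectors with value $t$ under $h$ and a common value under $u$. Summed over $t$, the expected number of such pairs is at most $2^{2n}/(2|G||G'|)$. The expected fraction of vectors $t$ with $N_t-|Y_t|>\mu/4$ is therefore at most $2\mu/|G'|\le2T^{-\delta}$.

All other $t$ satisfy $|Y_t|\ge\mu/4\ge2^{-d-3}T^{1-\delta}$. Since $\delta\le\frac12$, the expected fraction of exceptions is $O(T^{-\delta})$. By Markov's inequality, this fraction is at most $T^{-\delta/2}$ with probability $1-o(1)$. Together with Steps 1 and 2, this shows that both conclusions hold with probability $1-o(1)$. ∎
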